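# Efficiency bounds and a sharp adjustment horizon under exponentially decaying network interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression adjustments under approximate neighborhood interference (ANI) are known to be optimal for a chosen list of auxiliary variables. We ask how precise any estimator of an exposure effect can be. We consider independent assignment, bounded outcomes, and interference that decays like $e^{-\lambda s}$ with distance $s$, sufficiently fast relative to neighborhood growth. Estimators must be asymptotically unbiased for every fixed population in this class. Their design mean squared error is averaged over a hidden Markov random field, which need not be mixing or stationary. We prove that this risk is at least an explicit conditional variance given the distant part of the population. We also prove an upper bound of the same form, when the relevant distant information is visible in noisy outcomes. On networks of subexponential but superlinear growth, and under a continuity condition, the bounds meet at distance $(\log n)/(2\lambda)$. Heterogeneity that can be predicted from beyond this horizon can be adjusted away, and the rest cannot. Finally, we construct a model-free estimator that is asymptotically normal and does no harm for every fixed population in the class. It is efficient for homogeneous models with independent noise and unobserved, slowly varying traits.

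## 1 Introduction

In a network experiment, the treatment of one unit can change the outcomes of others, and the analyst rarely knows how far this influence travels. The ANI framework of Leung (2022) asks only that it fade with network distance. Within this framework, Gao and Ding (2025) studied Fisher's and Lin's regressions. Lu, Wang and Zhang (2024) then introduced auxiliary variables, which may depend on the covariates, the network and the whole assignment. They showed how to estimate the best coefficients for a normalized list of such variables.

This leaves the limit of adjustment undetermined. A longer list may do better, and so may an estimator that is not a regression. Moreover, auxiliary variables exclude the outcomes of other units, which are often the best available predictors. Adjusting for neighboring outcomes goes back to Papadakis (1937), and village fixed effects serve the same purpose. Under ANI, however, every outcome may respond to every treatment. An efficiency theory must therefore decide which outcomes can be used.

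We answer this question under exponential decay $e^{-\lambda s}$, with bounded outcomes, independent assignment and a bound on neighborhood growth. There are three contributions.

First, we prove a lower bound for all asymptotically unbiased estimators, with the risk averaged over a hidden Markov random field. The bound $\sigma_n^2(r)$ is the variance left by an oracle that adjusts each local group of treatments using all latent variables at distance greater than $r$. It holds for every fixed $r$. If most neighborhoods are not too small, it also holds for $r$ up to an explicit multiple of $\log n$.

Second, we show that $\sigma_n^2(r)$ is attained once $r$ exceeds another multiple of $\log n$, provided that the oracle's prediction can be recovered from noisy distant data. On networks of subexponential growth the two multiples coincide. Subject to continuity in $r$, the optimal risk is then $\sigma_n^2(r)$ at the *horizon*
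$$r=\frac{\log n}{2\lambda},$$
where the permitted interference equals $n^{-1/2}$. In an example with village effects, the optimal risk moves continuously from that of no adjustment to that of complete adjustment as the villages grow past the horizon.

Finally, we give an estimator that uses no outcome model. For every fixed population in the class it is asymptotically normal, and it is at least as precise as adjustment by any prespecified finite list of bounded auxiliary variables with the same decay. It attains the lower bound in a nonparametric class of homogeneous models with independent noise, even in the presence of unobserved traits that vary slowly over the network.

Section 2 gives the framework and reviews earlier work. Section 3 presents the bounds and the horizon. Section 4 treats the model-free estimator, and Section 5 concludes. All proofs are in the Supplementary Material.

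## 2 Framework, notation and literature review

### 2.1 Framework

There are $n$ units in a known undirected network with path distance $\ell$. Let $\mathcal N(i,s)=\{j:\ell(i,j)\le s\}$ and $\mathcal N(S,s)=\bigcup_{i\in S}\mathcal N(i,s)$. A *population* $Y$ is a collection of potential outcomes $Y_i(d)$, $d\in\{0,1\}^n$. We observe the assignment $D$ and the outcomes $Y_i=Y_i(D)$. Covariates are fixed and known. We write $\mathbb E_D$ for expectation over the assignment alone.

Let $T_i$ be an exposure mapping, not necessarily correctly specified, and let $\pi_i(t)=\mathbb P(T_i=t)$. For two exposure values $t,t'$, put
$$w_i=\frac{1(T_i=t)}{\pi_i(t)}-\frac{1(T_i=t')}{\pi_i(t')},\qquad \hat\tau_{\rm HT}=\frac1n\sum_iw_iY_i,\qquad \tau=\mathbb E_D\hat\tau_{\rm HT}.$$
This $\tau$ is the exposure effect of Leung (2022). Fix $\lambda>0$. Constants in the assumptions do not depend on $n$.

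**Assumption 1 (Design).** The $D_i$ are independent, with $p_i=\mathbb P(D_i=1)\in[\underline p,1-\underline p]$ and $\underline p>0$. Each $T_i$ depends only on the assignments in $\mathcal N(i,K)$, and $\pi_i(t),\pi_i(t')\ge\underline\pi>0$.

**Assumption 2 (Neighborhood growth).** For some $C_0$ and $0<\kappa<\lambda/3$, we have $|\mathcal N(i,s)|\le C_0e^{\kappa s}$ for all $i$ and $s\ge0$.

Assumption 2 implies bounded degrees and permits expanders. The networks have *subexponential growth* if it holds for every small $\kappa>0$, with $C_0$ depending on $\kappa$.

Let $D^{(i,s)}$ be $D$ with the coordinates outside $\mathcal N(i,s)$ redrawn independently. The ANI class $\mathcal P_n(L)$ consists of the populations with
$$|Y_i(d)|\le L,\qquad \mathbb E_D|Y_i(D)-Y_i(D^{(i,s)})|\le Le^{-\lambda s}$$
for all $i$, all $d$ and all integers $s\ge0$.

**Definition 1.** An estimator $\hat\tau$ is *asymptotically unbiased* if, for every $L$,
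$$\sup_{Y\in\mathcal P_n(L)}|\mathbb E_D\hat\tau-\tau|=o(n^{-1/2}).$$

The estimator may be any measurable function of the data. Design-based theory often proves a normal limit without controlling moments, and the next result shows that such estimators are also covered. Let $d_{\rm BL}$ be the bounded Lipschitz distance between laws.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold. Suppose that for every $L$, uniformly over $\mathcal P_n(L)$, the numbers $s_n^2(Y)$ are bounded and*
$$d_{\rm BL}\{\sqrt n(\hat\tau-\tau),\,N(0,s_n^2(Y))\}\to0 .$$
*Then there is an asymptotically unbiased $\tilde\tau$ with $n\mathbb E_D(\tilde\tau-\tau)^2-s_n^2(Y)\to0$ uniformly over every $\mathcal P_n(L)$.*

### 2.2 Auxiliary variables in the Fourier basis

Let $\xi_i=(D_i-p_i)/\sqrt{p_i(1-p_i)}$ and $\chi_S=\prod_{i\in S}\xi_i$. These products form an orthonormal basis for functions of $D$ (O'Donnell, 2014). Put
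$$F_S=\sum_i\mathbb E_D(w_iY_i\chi_S),\qquad\text{so that}\qquad Z:=\sqrt n(\hat\tau_{\rm HT}-\tau)=n^{-1/2}\sum_SF_S\chi_S .$$
Sums over $S$ run over nonempty sets. Subtracting any fixed, centered function of the assignment gives an estimator
$$\hat\tau(x)=\hat\tau_{\rm HT}-\frac1n\sum_Sx_S\chi_S,\qquad n\operatorname{Var}_D\hat\tau(x)=\frac1n\sum_S(F_S-x_S)^2.\tag{1}$$
Adjustment is therefore the problem of predicting the coefficients $F_S$.

Let $\mathcal S_m$ be the family of nonempty sets of diameter at most $m$. We call $k_S=\min S$ the *anchor* of $S$.

### 2.3 Earlier work

The estimators of Lu, Wang and Zhang (2024) have the form (1) to first order, with $x$ optimized over a finite-dimensional family. Zhang, Wei and Liu (2026) center the auxiliary variables at their known design means and allow sparse high-dimensional lists. Fan, Leng and Wu (2025), Wang and Li (2025) and Zhao (2026) prove optimality within classes of adjustments under other interference models.

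Bounds over general estimators include the semiparametric bound of Park and Kang (2022) for independent clusters. Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) study worst-case risk under a specified interference structure. Our criterion, design unbiasedness with model-averaged risk, is that of Godambe and Joshi (1965). We know of no earlier efficiency bound of this kind under ANI, and of no earlier result identifying the horizon.

Several of our tools have precedents. Removing training outcomes that the evaluated treatments can affect is the idea behind Wu and Gagnon-Bartsch (2018). For networks with a known dependence range it is developed by Emmenegger et al. (2025), Yu, Zhao and Liu (2026) and Sullivan, Mukherjee and Ghassami (2026). Loomba and Eckles (2026) use the Fourier basis for network estimands. The last step of our lower bound is the covariance argument of Chapman and Robbins (1951). Lemma 3 is a version of the discrete Skorohod inequality (see Privault, 2008), and Definition 2 resembles the robust reconstruction of Janson and Mossel (2004).

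## 3 The efficiency bound

### 3.1 Population models

No positive bound can hold at a single population, since (1) has zero variance when $x$ happens to equal $F$. We therefore average the risk over a model. Unbiasedness is still required for every fixed population.

**Assumption 3 (Hidden Markov population).** We have $Y_i(d)=f_i(d,U)$, where $U=(U_1,\dots,U_n)$ is independent of $D$ and has coordinates in standard Borel spaces. Moreover:

(i) For every set $B$, the conditional law of $U_B$ given $U_{B^c}$ depends only on the coordinates adjacent to $B$.

(ii) For some $L_0$, we have $|f_i|\le L_0$, and $|f_i(d,u)-f_i(d',u')|\le L_0e^{-(\lambda+\kappa)s}$ whenever $(d,u)$ and $(d',u')$ agree on $\mathcal N(i,s)$, for $s=0,1,\dots$.

The functions $f_i$ and the law of $U$ may depend arbitrarily on $n$, the network and the covariates. Part (i) covers independent noise, random effects shared by connected clusters, and nearest-neighbor Gibbs fields at any temperature. Part (ii) covers the linear-in-means model with bounded inputs and peer coefficient at most $e^{-(\lambda+\kappa)}$ in absolute value. Every population drawn from the model lies in $\mathcal P_n(L_0)$.

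The risk is $\mathcal R_n(\hat\tau)=n\mathbb E(\hat\tau-\tau)^2$. Here $\mathbb E$ averages over $D$ and $U$, and $\tau$ remains the effect in the realized population. For $r\ge0$, define
$$\mu_S(r)=\mathbb E\{F_S\mid U_j,\ j\notin\mathcal N(S,r)\},\qquad Z_n(r)=n^{-1/2}\sum_S\{F_S-\mu_S(r)\}\chi_S,$$
$$\sigma_n^2(r)=\mathbb EZ_n(r)^2=\frac1n\sum_S\mathbb E\operatorname{Var}\{F_S\mid U_j,\ j\notin\mathcal N(S,r)\}.$$
The function $\sigma_n^2(r)$ is nondecreasing in $r$ and is at most $\bar\sigma_n^2=n^{-1}\sum_S\operatorname{Var}F_S$. By (1), $\bar\sigma_n^2$ is the least risk among adjustments that do not depend on the outcomes.

### 3.2 A lower bound for all estimators

**Assumption 4 (Minimal growth).** For some $b_n=o(\log n)$, all but $o(n)$ units satisfy $|\mathcal N(i,b_n)|\ge\underline p^{-1}\log n$.

This asks for slightly more than linear growth. It holds for cubes in $\mathbb Z^k$ with $k\ge2$.

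**Theorem 1.** *Suppose Assumptions 1–3 hold, and that either*

*(a) $r_n$ is bounded, or*

*(b) Assumption 4 holds and $r_n\le a\log n$ for some $a<1/\{2(\lambda+3\kappa)\}$.*

*Then every asymptotically unbiased estimator satisfies*
$$\liminf_n\{\mathcal R_n(\hat\tau)-\sigma_n^2(r_n)\}\ge0 .$$
*More precisely, along any subsequence on which its risk is bounded,*
$$\mathcal R_n(\hat\tau)=\sigma_n^2(r_n)+\mathbb E\{\sqrt n(\hat\tau-\tau)-Z_n(r_n)\}^2+o(1).\tag{2}$$

The bound applies even to an analyst who knows the model. By (2), all estimators that attain it are asymptotically equivalent.

The proof lets about $\sqrt n$ neighborhoods of radius $r_n$ respond to the treatments at their centers. Which neighborhoods respond is itself decided by nearby treatments. On a network of subexponential growth, each unit is then affected with probability only $n^{-1/2+o(1)}$, so the perturbed population satisfies ANI as long as $e^{-\lambda r_n}$ is polynomially larger. An estimator that beat $\sigma_n^2(r_n)$ would be biased at some of these populations.

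### 3.3 Distant outcomes as auxiliary variables

Let $O_j=(D_j,Y_j)$. Let $\eta_j\sim N(0,\varsigma^2I_2)$ be artificial noise, independent across units and of $(D,U)$.

**Definition 2.** The model is *visible at $r_n$* if, for some fixed $\varsigma>0$, there are functions $g_S$ of $\{O_j+\eta_j:j\notin\mathcal N(S,r_n)\}$ such that, for every $m$,
$$\frac1n\sum_{S\in\mathcal S_m}\mathbb E\{g_S-\mu_S(r_n)\}^2\to0 .$$

Visibility says that the distant data can replace the distant latent variables. It imposes no rate, smoothness or complexity condition on $g_S$. It is automatic when the distant latent variables do not help to predict $F_S$.

Truncate $g_S$ at $\pm\sup_u|F_S|$, which cannot increase its error, and average over the noise to obtain $G_S=\mathbb E_\eta g_S$. Define
$$\hat\tau_{\rm far}=\hat\tau_{\rm HT}-\frac1n\sum_{S\in\mathcal S_m}G_S\chi_S .$$
Deleting the nearby data controls the bias. Averaging over the noise controls the dependence among the predictions.

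**Theorem 2.** *Suppose Assumptions 1–3 hold, $r_n\ge a\log n$ for some $a>1/\{2(\lambda-\kappa)\}$, and the model is visible at $r_n$. If $m=m_n\to\infty$ sufficiently slowly, then $\hat\tau_{\rm far}$ is asymptotically unbiased and*
$$\mathbb E\{\sqrt n(\hat\tau_{\rm far}-\tau)-Z_n(r_n)\}^2\to0 .$$
*In particular, $\mathcal R_n(\hat\tau_{\rm far})=\sigma_n^2(r_n)+o(1)$.*

The unbiasedness in Theorem 2 holds over the whole ANI class, including populations for which the predictors $g_S$ are wrong. Combining the two theorems gives the main result.

**Theorem 3 (Sharp horizon).** *Suppose Assumptions 1–4 hold and the networks have subexponential growth. Let $a_*=1/(2\lambda)$. Suppose that $\sigma_n^2(a\log n)\to v(a)$ for $a$ near $a_*$, and that $v$ is continuous at $a_*$. Then every asymptotically unbiased estimator has $\liminf_n\mathcal R_n(\hat\tau)\ge v(a_*)$. If the model is also visible at $a\log n$ for all $a$ slightly larger than $a_*$, then*
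$$\inf_{\hat\tau}\ \limsup_n\mathcal R_n(\hat\tau)=v\Big(\frac1{2\lambda}\Big),$$
*where the infimum is over all asymptotically unbiased estimators.*

The functions $a\mapsto\sigma_n^2(a\log n)$ are bounded and monotone. Hence a limit $v$ always exists along a subsequence, and it has at most countably many discontinuities.

**Example 1 (Village effects).** Let the network be a square in $\mathbb Z^2$, tiled by square villages of side $l_n$, where $l_n/\log n\to\alpha\in(0,\infty)$. Take $T_i=D_i$, $p_i=1/2$ and
$$Y_i(d)=\beta\,\zeta_{c(i)}+\varepsilon_i .$$
Here $c(i)$ is the village of $i$, and all $\zeta_c$ and $\varepsilon_i$ are independent random signs. Section C verifies the conditions of Theorem 3 and shows that the optimal risk is
$$4+4\beta^2\,\mathbb P\Big(V_1+V_2\le\frac1{\lambda\alpha}-2\Big),\tag{3}$$
where $V_1,V_2$ are independent and uniform on $[0,1]$.

For $\alpha\ge1/(2\lambda)$ the optimal risk is $4$, so the village effects can be removed completely. For $\alpha\le1/(4\lambda)$ it is $4+4\beta^2$, the risk of $\hat\tau_{\rm HT}$. In that range no adjustment helps, although the villages are known and each village effect can be estimated consistently. If interference were known to be absent, subtracting the mean outcome of the other villagers would be unbiased and give limiting risk $4$ for every $\alpha$. Protection against exponentially small spillovers can thus cost an arbitrarily large factor in variance.

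## 4 Adjustment without an outcome model

### 4.1 A stratified estimator

The predictors in Theorem 2 depend on the model. We now replace them by averages. For every $m$, partition $\mathcal S_m$ into $J_{n,m}$ strata using pretreatment information. Let $[S]$ denote the stratum containing $S$.

**Assumption 5 (Strata).** Every stratum at level $m$ is a union of strata at level $m+1$. The exclusion radius satisfies $r_n\ge a\log n$ for some $a>1/(\lambda-2\kappa)$. With $N_n=\max_i|\mathcal N(i,r_n)|$, we have $J_{n,m}N_n=o(n)$ for every $m$.

Since $\lambda>3\kappa$, we can choose $r_n$ so that $N_n=O(n^{1-c})$ for some $c>0$. On a lattice, $N_n$ can be a power of $\log n$. Define
$$\hat F_S=\chi_S\sum_{i\in\mathcal N(k_S,b)}w_iY_i,\qquad \hat G_S=\frac1{|[S]|}\sum_{S'\in[S]:\ \ell(k_S,k_{S'})>r_n}\hat F_{S'},$$
$$\hat\tau_{\rm str}=\hat\tau_{\rm HT}-\frac1n\sum_{S\in\mathcal S_m}\hat G_S\chi_S .$$

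For an array $x=(x_S)$, write $|x|_n^2=n^{-1}\sum_Sx_S^2$. Let $P_mx$ equal the stratum mean of $x$ on $\mathcal S_m$ and zero elsewhere. We call a sequence of arrays *resolved* if $\lim_m\limsup_n|x-P_mx|_n=0$.

**Theorem 4.** *Suppose Assumptions 1, 2 and 5 hold. The tuning parameters $m$ and $b$ can be chosen to diverge with $n$, independently of the population, so that the following holds with $s_n=|F-P_mF|_n$.*

*(i) The estimator $\hat\tau_{\rm str}$ is asymptotically unbiased. Uniformly over every $\mathcal P_n(L)$,*
$$n\mathbb E_D(\hat\tau_{\rm str}-\tau)^2-s_n^2\to0,\qquad d_{\rm BL}\{\sqrt n(\hat\tau_{\rm str}-\tau),N(0,s_n^2)\}\to0 .$$

*(ii) We have $s_n^2\le n\operatorname{Var}_D\hat\tau_{\rm HT}$. For every resolved $x$, uniformly over every $\mathcal P_n(L)$,*
$$s_n^2\le n\operatorname{Var}_D\hat\tau(x)+o(1).$$

Theorem 4 is purely design-based. To compare it with regression, take finitely many known functions $\sum_iA_{iq}(D)$, where each family $(A_{iq})_i$ satisfies the bounds defining some $\mathcal P_n(L)$. Refine the level-$m$ strata by rounding the Fourier coefficients of these functions down to multiples of $2^{-m}$. Section D shows that every linear combination with bounded coefficients is then resolved.

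This covers the first-order expansion of the Hájek estimator. It also covers those of the estimators of Lu, Wang and Zhang (2024), under their conditions and for auxiliary variables with this decay. An asymptotically conservative standard error for one of these estimators is therefore also conservative for $\hat\tau_{\rm str}$.

### 4.2 Efficiency in homogeneous populations

Suppose that each unit has covariates $X_i$ and an unobserved, nonrandom trait $z_i$, both in fixed compact Euclidean sets.

**Assumption 6 (Homogeneity).** The $U_i$ are independent and identically distributed, and the following hold.

(i) For every $\epsilon>0$ there are $s$ and $\delta>0$, not depending on $n$, with this property. Suppose that an isomorphism of the subnetwork on $\mathcal N(i,s)$ onto that on $\mathcal N(i',s)$ sends $i$ to $i'$, carries $(d,u)$ to $(d',u')$, and changes each $(X_j,p_j,z_j)$ by at most $\delta$. Then $|w_i(d)f_i(d,u)-w_{i'}(d')f_{i'}(d',u')|\le\epsilon$.

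(ii) There is a known partition of the units into $o(n/N_n)$ cells, with $o(n)$ edges between different cells, such that $n^{-1}\sum_i\|z_i-\bar z_i\|\to0$. Here $\bar z_i$ is the mean trait in the cell of $i$.

Part (i) says that outcomes and weights depend continuously on local surroundings and not on labels. It specifies no functional form. Without traits, a single cell satisfies (ii). On a lattice cube, $z_i$ may be any fixed continuous function of the rescaled position, with $r_n$ of order $\log n$ and cells of side about $(\log n)^2$.

Stratify $S\in\mathcal S_m$ by its diameter, the cell of $k_S$, and its local type. The local type is the isomorphism class of $\mathcal N(k_S,m)$, rooted at $k_S$, with $S$ distinguished and with each $(X_j,p_j)$ rounded down to multiples of $2^{-m}$.

**Corollary 1.** *Suppose Assumptions 1–3 and 6 hold, with $r_n$ as in Assumption 5. With these strata, $\mathcal R_n(\hat\tau_{\rm str})=\bar\sigma_n^2+o(1)$, and every asymptotically unbiased $\hat\tau$ satisfies*
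$$\liminf_n\{\mathcal R_n(\hat\tau)-\mathcal R_n(\hat\tau_{\rm str})\}\ge0 .$$

Thus one estimator is efficient throughout this class, without knowledge of the outcome functions, the noise law or the traits.

## 5 Conclusion

Under exponential ANI, the precision of asymptotically unbiased estimators is limited by the part of the population that cannot be predicted from far away. Under the conditions of Theorem 3, the relevant distance is exactly the one at which interference falls to $n^{-1/2}$.

Several questions remain. Without visibility we have only the lower bound. On exponentially growing networks the two logarithmic radii differ by a constant factor. Assumption 3(ii) excludes contagion models with unbounded cascades, and we have not treated polynomial decay or unbounded degrees. We also give no finite-sample rule for the tuning parameters and no new variance estimator.

---

# SUPPLEMENTARY MATERIAL

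Section A gives preliminary lemmas and proves Proposition 1. Section B proves Theorem 1. Section C proves Theorems 2 and 3 and verifies Example 1. Section D proves Theorem 4 and Corollary 1.

Constants $C$ may depend on $L$, on $\varsigma$ and on the constants in the assumptions. Further dependence is shown by subscripts. For random variables, $\|\cdot\|$ is the $L^2$ norm, and $\mathbb E_l$ averages over $D_l$ alone.

By Assumptions 1 and 2, each unit anchors at most $C_m$ sets of $\mathcal S_m$, and $|\chi_S|\le C_m$ for these sets. Also, for $\gamma>\kappa$ and every real $s$,
$$\sum_{j:\ \ell(i,j)>s}e^{-\gamma\ell(i,j)}\le C_\gamma e^{-(\gamma-\kappa)s}.\tag{4}$$

## A Preliminary lemmas and proof of Proposition 1

**Lemma 1.** *Let $Y\in\mathcal P_n(L)$ and $V_i=w_iY_i$.*

*(i) We have $|F|_n\le C$ and $n^{-1}\sum_{S\notin\mathcal S_m}F_S^2\le\delta_m^2$, where $\delta_m=Ce^{-(\lambda-\kappa)m/4}$.*

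*(ii) We have $\mathbb E_D|V_i-\mathbb E_lV_i|\le Ce^{-\lambda\ell(i,l)}$, and likewise for $Y_i$.*

*(iii) For $S\in\mathcal S_m$, we have $|\mathbb E_D(V_i\chi_S)|\le C_me^{-\lambda\ell(i,k_S)}$. Hence $|F_S|\le C_m$.*

*Proof.* Let $V_i^s$ be the conditional mean of $V_i$ given the assignments in $\mathcal N(i,s)$, and let $V_i^{-1}=\mathbb E_DV_i$. Jensen's inequality and the locality of $w_i$ give $\mathbb E_D|V_i-V_i^s|\le Ce^{-\lambda s}$. By boundedness, $\|V_i^s-V_i^{s-1}\|^2\le Ce^{-\lambda s}$.

The expansion of $V_i^s-V_i^{s-1}$ involves only nonempty subsets of $\mathcal N(i,s)$. A nonempty set lies in at most $C_0e^{\kappa s}$ such balls. Parseval's identity and Cauchy–Schwarz therefore give
$$\Big\|\sum_i(V_i^s-V_i^{s-1})\Big\|^2\le Cne^{-(\lambda-\kappa)s}.$$
Sum the norms over $s$. The terms with $s\le m/2$ involve only sets in $\mathcal S_m$, which proves (i).

For $s<\ell(i,l)$, the variable $V_i^s$ does not depend on $D_l$. Thus $\mathbb E_D|V_i-\mathbb E_lV_i|\le2\mathbb E_D|V_i-V_i^s|$, which proves (ii). Part (iii) follows from (ii) and (4), because $\mathbb E_{k_S}V_i$ is orthogonal to $\chi_S$. ∎

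**Lemma 2.** *Fix $m$. Uniformly over nonrandom $x_S$ bounded by a given constant, the sum $n^{-1/2}\sum_{S\in\mathcal S_m}x_S\chi_S$ has bounded fourth moment, and its $d_{\rm BL}$ distance from the centered normal law of the same variance tends to zero.*

*Proof.* There are $O(n)$ centered summands $X_S$ of size $O(n^{-1/2})$, with a dependency graph of bounded degree. Expanding the fourth power gives the first claim.

Let $s^2$ be the variance. For a dependency graph of bounded degree, the Wasserstein distance between $\sum X_S/s$ and $N(0,1)$ is at most a constant times $s^{-3}\sum\mathbb E|X_S|^3+s^{-2}(\sum\mathbb EX_S^4)^{1/2}$ (Ross, 2011, Section 3). The distance in the lemma is therefore at most $\min\{2s,\,C_mn^{-1/2}(s^{-2}+s^{-1})\}$, which tends to zero uniformly in $s$. ∎

For a function $e$ of $D$ with Fourier coefficients $\hat e(R)$, put
$$I(e)=\sum_l\|e-\mathbb E_le\|^2=\sum_R|R|\,\hat e(R)^2 .$$
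In particular, $\operatorname{Var}_De\le I(e)$.

**Lemma 3.** *For any functions $e_S$ of $D$, indexed by $S\in\mathcal S_m$,*
$$\Big\|\sum_S\chi_Se_S\Big\|\le C_m\Big[\sum_S\{\|e_S\|^2+I(e_S)\}\Big]^{1/2}+C_m\sum_S\|e_S-\mathbb E_{k_S}e_S\|.$$

*Proof.* Replace $e_S$ by $e_S'=\mathbb E_{k_S}e_S$. This costs the last term and increases neither $\|e_S\|$ nor $I(e_S)$. The sum becomes $\sum_k\xi_ka_k$, where $a_k=\sum_{S:k_S=k}\chi_{S\setminus k}e_S'$ does not depend on $D_k$. Its coefficient at $R$ is $\sum_{k\in R}\hat a_k(R\setminus k)$. Hence
$$\Big\|\sum_k\xi_ka_k\Big\|^2\le\sum_R|R|\sum_{k\in R}\hat a_k(R\setminus k)^2=\sum_k\{\|a_k\|^2+I(a_k)\}.$$
For $l\notin S$, the operator $\mathbb E_l$ commutes with multiplication by $\chi_{S\setminus k}$. There are at most $C_m$ other values of $l$. Thus $I(\chi_{S\setminus k}e_S')\le C_m\{\|e_S'\|^2+I(e_S')\}$. Each $a_k$ has at most $C_m$ terms, and the claim follows. ∎

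*Proof of Proposition 1.* Put $H=\sqrt n(\hat\tau-\tau)$. Let $\tilde\tau=\hat\tau$ if $\sqrt n|\hat\tau-\hat\tau_{\rm HT}|\le M_n$, and let $\tilde\tau=\hat\tau_{\rm HT}$ otherwise. Then $\tilde H=\sqrt n(\tilde\tau-\tau)$ satisfies
$$|\tilde H|\le|Z|+\min(|H|,M_n).$$
The function $\min(|x|,M)^4$ has bounded Lipschitz norm $O(M^4)$. We can therefore let $M_n\to\infty$ so slowly that $\mathbb E_D\min(|H|,M_n)^4$ stays bounded over $\mathcal P_n(L)$, for every integer $L$.

By Lemmas 1 and 2, $Z$ is within $\delta_m$ in $L^2$ of a variable with fourth moment at most $C_m$. So $Z^2$, and hence $\tilde H^2$, is uniformly integrable. By tightness, $\mathbb P(\tilde H\ne H)\to0$ uniformly. The first two moments of $\tilde H$ therefore approach those of $N(0,s_n^2)$ uniformly. ∎

## B Proof of Theorem 1

Write $F_S(u)$ for the coefficient in the population $f(\cdot,u)$. If $S\in\mathcal S_m$ and $u,u'$ agree on $\mathcal N(k_S,s)$, then
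$$|F_S(u)-F_S(u')|\le C_me^{-(\lambda-\kappa)s/2}.\tag{5}$$
To see this, apply Assumption 3(ii) to the units within $s/2$ of $k_S$, and apply Lemma 1(iii) and (4) to the others.

Write $r=r_n$ and $Z^*=Z_n(r)$. Let $Z_m^*$ be the part of $Z^*$ indexed by $\mathcal S_m$. By Lemma 1, $\|Z^*-Z_m^*\|\le\delta_m$.

**Lemma 4.** *Under the conditions of Theorem 1, fix $m$ and $h\in(0,1)$. For large $n$ there are a random population $Y'$, independent of $D$, and a bounded function $\rho(d,u)\ge0$ such that:*

*(i) $Y'\in\mathcal P_n(L_1)$ always, where $L_1$ does not depend on $n$;*

*(ii) $\mathbb E\varphi(Y'(d))=\mathbb E\{\rho(d,U)\varphi(f(d,U))\}$ for every $d$ and every measurable $\varphi\ge0$;*

*(iii) $\limsup_n\|\rho(D,U)-1-hZ_m^*\|\le C_mh^2$, where $C_m$ does not depend on $h$.*

*Proof.* In case (a), put $b_n=0$ and $\mathcal S=\mathcal S_m$. In case (b), let $\mathcal S$ consist of the sets in $\mathcal S_m$ whose anchors satisfy the inequality in Assumption 4. In both cases $|\mathcal S_m\setminus\mathcal S|=o(n)$.

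*Step 1: local scores.* Put $B_S=\mathcal N(S,r)$ and $R=\lceil r\rceil+m+\lceil\log\log n\rceil$. Both $B_S$ and its neighbors lie in $\mathcal N(k_S,R)$. Let $Q_S(\cdot\mid u)$ be the conditional law of $U_{B_S}$ given the other coordinates, in a version that depends only on the neighbors of $B_S$.

Let $\tilde F_S(u)$ be $F_S(u)$ with the coordinates outside $\mathcal N(k_S,R)$ set to fixed values. Define
$$\psi_S(u)=\tilde F_S(u)-\int\tilde F_S(u'_{B_S},u_{B_S^c})\,Q_S(du'_{B_S}\mid u).$$
This function depends only on the coordinates in $\mathcal N(k_S,R)$, and it integrates to zero under $Q_S$. Choose $M\ge1$, depending on $m$ but not on $n$ or $h$, with $|\chi_S\psi_S|\le M$.

By (5), $\psi_S(U)-\{F_S-\mu_S(r)\}$ tends to zero in $L^\infty$, uniformly in $S$. Hence $\Psi=n^{-1/2}\sum_{S\in\mathcal S}\psi_S\chi_S$ satisfies $\|\Psi-Z_m^*\|\to0$.

*Step 2: active sets.* Mark each $S\in\mathcal S$ independently with probability $\gamma=e^{-2\kappa R}/\log n$. Call $S$ a *candidate* if it is marked and no other marked $S'$ has $\ell(k_S,k_{S'})\le2R$. There are at most $C_me^{2\kappa R}$ such sets $S'$. So $S$ is a candidate with probability $\gamma\{1-o(1)\}$, uniformly in $S$. The balls $\mathcal N(k_S,R)$ of distinct candidates are disjoint.

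Put $q=hM/(\gamma\sqrt n)$. Then $q=n^{-1/2+o(1)}$ in case (a), and $q\le n^{-1/2+2\kappa a+o(1)}$ in case (b). In both cases $q\to0$.

Draw independent variables $\omega_S$, uniform on $[0,1)$. These and the marks are independent of each other and of $(D,U)$. A candidate $S$ is *active at $d$* if
$$\omega_S+J_S(d)\pmod 1\ \in[0,q).$$
In case (a), take $J_S=0$. In case (b), let $J_S(d)$ be the probability that $D_{\mathcal N(k_S,b_n)}$ strictly precedes $d_{\mathcal N(k_S,b_n)}$ in lexicographic order. The active family $\mathcal A(d)$ has two properties.

- For each fixed $d$, it is an independent thinning of the candidates with probability $q$. Its law does not depend on $d$.
- For fixed marks and $\omega$, we have $\mathbb P_D\{S\in\mathcal A(D)\}\le\bar q$. Here $\bar q=1$ in case (a), and $\bar q=q+1/n$ in case (b).

To check the last bound, give each local assignment the arc that starts at $J_S(d)$ and has length equal to its probability. These arcs partition the circle, and each has length at most $(1-\underline p)^{|\mathcal N(k_S,b_n)|}\le1/n$. The arcs starting in a given arc of length $q$ have total length at most $q+1/n$.

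*Step 3: the population.* For each candidate $S$ and each value of $d_S$, draw a replacement for $U_{B_S}$ from the probability measure
$$\{1+\chi_S(d)\,\psi_S(u'_{B_S},U_{B_S^c})/M\}\,Q_S(du'_{B_S}\mid U).$$
The draws are conditionally independent given $U$, the marks and $\omega$. Let $U^d$ be $U$ with the corresponding replacement inserted on $B_S$ for every $S\in\mathcal A(d)$. Set $Y_i'(d)=f_i(d,U^d)$.

For a candidate $S$, neither $Q_S$ nor $\psi_S$ involves the block of another candidate. Fix $d$ and $\mathcal A(d)$, and insert the blocks one at a time. Each insertion multiplies the density relative to the law of $U$ by $1+\chi_S\psi_S/M$. Thus (ii) holds with
$$\rho(d,u)=\mathbb E_{\mathcal A}\prod_{S\in\mathcal A}\{1+\chi_S(d)\psi_S(u)/M\},$$
where $\mathcal A$ has the common law of the families $\mathcal A(d)$.

*Step 4: proof of (i).* Fix all the randomness except the assignment. Clearly $|Y_j'|\le L_0$. Fix $j$ and $s$, and put $D'=D^{(j,s)}$. Changing the first argument of $f_j(D,U^D)$ to $D'$ changes its value by at most $L_0e^{-\lambda s}$.

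The vectors $U^D$ and $U^{D'}$ can differ only on candidate blocks $B_S$, and only if both of the following hold: $\ell(j,k_S)>s-b_n-m$, and $S$ is active at $D$ or at $D'$. The second event has probability at most $2\bar q$. By Assumption 3(ii), changing the block $B_S$ changes $f_j$ by at most $C_me^{-(\lambda+\kappa)\{\ell(j,k_S)-r\}}$. Changing the blocks one at a time and using (4) gives
$$\mathbb E_D|Y_j'(D)-Y_j'(D')|\le\{L_0+C_m\bar q\,e^{(\lambda+\kappa)r+\lambda b_n}\}e^{-\lambda s}.$$
The expression in braces is bounded in case (a). In case (b),
$$\bar q\,e^{(\lambda+\kappa)r+\lambda b_n}\le n^{-1/2+(\lambda+3\kappa)a+o(1)}\to0 .$$
This proves (i).

*Step 5: proof of (iii).* Expanding the product gives
$$\rho=\sum_{\mathcal B\subseteq\mathcal S}\mathbb P(\mathcal B\subseteq\mathcal A)\ \chi_{\cup\mathcal B}\prod_{S\in\mathcal B}\frac{\psi_S}M ,$$
where the empty family contributes $1$. In any family with positive probability, the members have diameter at most $m$ and, for large $n$, are more than $m$ apart. Such a family is determined by its union. The display is therefore the Fourier expansion of $\rho(\cdot,u)$.

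Since $\mathbb P(\mathcal B\subseteq\mathcal A)\le(\gamma q)^{|\mathcal B|}$ and $\gamma q=hM/\sqrt n$, Parseval's identity gives
$$\mathbb E_D(\rho-1)^2\le\prod_{S\in\mathcal S}\Big(1+\frac{h^2\psi_S^2}n\Big)-1\le\frac{h^2}n\sum_{S\in\mathcal S}\psi_S^2+C_mh^4 .$$
Hence $\|\rho-1\|^2\le h^2\|\Psi\|^2+C_mh^4$.

For $S\in\mathcal S$, the coefficient of $\chi_S$ in $\rho$ is $\{1-o(1)\}h\psi_S/\sqrt n$. So $\mathbb E\{(\rho-1)\Psi\}=h\|\Psi\|^2+o(1)$. Together these give $\|\rho-1-h\Psi\|^2\le C_mh^4+o(1)$, which proves (iii). ∎

*Proof of Theorem 1.* Work along a subsequence with bounded risk. The statistic $W=\sqrt n(\hat\tau-\hat\tau_{\rm HT})$ is then bounded in $L^2$ under the model. Since $\hat\tau_{\rm HT}$ is exactly unbiased, the design mean of $W$ is $o(1)$ uniformly over every $\mathcal P_n(L)$.

Averaging this fact over the model gives $\mathbb EW=o(1)$. Averaging it over $Y'$ gives $\mathbb E(\rho W)=o(1)$, by Lemma 4(i) and (ii). So $\mathbb E\{(\rho-1)W\}\to0$. Lemma 4(iii) and Cauchy–Schwarz now yield
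$$\limsup_n|\mathbb E(Z^*W)|\le(C_mh+\delta_m)\sup_n\|W\|.$$
Letting $h\to0$ and then $m\to\infty$ shows that $\mathbb E(Z^*W)\to0$.

By orthonormality, $\mathbb E(Z^*Z)=\|Z^*\|^2=\sigma_n^2(r)$. Since $\sqrt n(\hat\tau-\tau)=Z+W$, we obtain
$$\mathcal R_n(\hat\tau)=\sigma_n^2(r)+\|Z+W-Z^*\|^2+2\mathbb E(Z^*W).$$
This proves (2). The lower bound along the full sequence follows because $\sigma_n^2(r)$ is bounded. ∎

## C Proofs of Theorems 2 and 3, and details of Example 1

*Proof of Theorem 2.* First fix $m$. For $S\in\mathcal S_m$ we have $|g_S|\le C_m$. The total variation distance between two Gaussian laws with covariance $\varsigma^2I$ is at most $C$ times the distance between their means. Writing $|\cdot|$ for the Euclidean norm, it follows that
$$|G_S(o)-G_S(o')|\le C_m\sum_{j\notin\mathcal N(S,r_n)}|o_j-o_j'|.\tag{6}$$

*Bias.* Let $Y\in\mathcal P_n(L)$ be arbitrary. Redrawing $D_{k_S}$ changes only the outcome coordinates on the right of (6). By Lemma 1(ii) and (4),
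$$\mathbb E_D|G_S-\mathbb E_{k_S}G_S|\le C_me^{-(\lambda-\kappa)r_n}=o(n^{-1/2}).$$
Since $\mathbb E_{k_S}G_S$ is orthogonal to $\chi_S$, the bias of $\hat\tau_{\rm far}$ is $o(n^{-1/2})$ uniformly over $\mathcal P_n(L)$.

*Risk.* Now draw the population from the model and condition on $U$. We apply Lemma 3 to $e_S=G_S-\mu_S(r_n)$.

Let $\Delta_l\in\mathbb R^{2n}$ be the change in $O$ caused by flipping $D_l$. By Assumption 3(ii), its $j$th block satisfies $|\Delta_{lj}|\le Ce^{-\lambda\ell(j,l)}$. By (4) and (6), the last term in Lemma 3 is at most $C_mne^{-(\lambda-\kappa)r_n}=o(\sqrt n)$. By Jensen's inequality,
$$e_S^2\le\mathbb E_\eta\{g_S-\mu_S(r_n)\}^2 .$$

It remains to bound $I(e_S)$. For fixed $D$, consider the Gaussian likelihood ratios
$$\Lambda_l=\exp\{\langle\Delta_l,\eta\rangle/\varsigma^2-|\Delta_l|^2/(2\varsigma^2)\}.$$
They satisfy
$$G_S(O+\Delta_l)-G_S(O)=\mathbb E_\eta[\{g_S-\mu_S(r_n)\}(\Lambda_l-1)].$$
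The Gram matrix of the variables $\Lambda_l-1$ has entries $\exp(\langle\Delta_l,\Delta_{l'}\rangle/\varsigma^2)-1$. By (4),
$$\sum_{l'}|\langle\Delta_l,\Delta_{l'}\rangle|\le\sum_j|\Delta_{lj}|\sum_{l'}|\Delta_{l'j}|\le C .$$
The Gram matrix thus has bounded absolute row sums, and hence bounded operator norm. Bessel's inequality for such a family gives
$$\sum_l\{G_S(O+\Delta_l)-G_S(O)\}^2\le C\,\mathbb E_\eta\{g_S-\mu_S(r_n)\}^2 .$$
The design mean of the left side is at least $I(e_S)$.

Square the bound in Lemma 3 and average over $U$. Visibility then gives $\|n^{-1/2}\sum_{S\in\mathcal S_m}e_S\chi_S\|\to0$. Finally,
$$\sqrt n(\hat\tau_{\rm far}-\tau)-Z_n(r_n)=n^{-1/2}\sum_{S\notin\mathcal S_m}\mu_S(r_n)\chi_S-n^{-1/2}\sum_{S\in\mathcal S_m}e_S\chi_S ,$$
and the first term has norm at most $\delta_m$. Let $m_n\to\infty$ slowly enough that the second term still vanishes, and that $\sqrt n$ times the maximal bias over $\mathcal P_n(m_n)$ does too. ∎

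*Proof of Theorem 3.* Assumption 3 remains true when $\kappa$ is decreased. Under subexponential growth we may therefore take $\kappa$ arbitrarily small. For $a$ slightly below $a_*$, Theorem 1(b) gives $\liminf_n\mathcal R_n(\hat\tau)\ge v(a)$. For $a$ slightly above $a_*$, Theorem 2 gives an asymptotically unbiased estimator with limiting risk $v(a)$. Let $a\to a_*$. ∎

*Details of Example 1.* The lattice has subexponential growth, and Assumption 4 holds with $b_n=(\log n)^{3/4}$. Take $U_i=(\zeta_{c(i)},\varepsilon_i)$. Its law is uniform on the sign configurations whose first coordinates agree across every edge inside a village. This law factorizes over edges, so Assumption 3 holds.

We have $F_{\{i\}}=2Y_i$, and all other $F_S$ vanish. The conditional variance of $F_{\{i\}}$ given the latent variables outside $\mathcal N(i,r)$ is
$$4+4\beta^2\,1\{c(i)\subseteq\mathcal N(i,r)\}.$$
Let $e_i$ be the largest distance from $i$ to a member of its village. If $i$ has rescaled position $(x,y)\in[0,1]^2$ in the village, then
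$$e_i/l_n=1+|x-\tfrac12|+|y-\tfrac12|+o(1).$$
Hence $v(a)=4+4\beta^2\,\mathbb P(V_1+V_2\le2a/\alpha-2)$, which is continuous and equals (3) at $a_*$.

To check visibility at $r=a\log n$, let $g_{\{i\}}$ be twice the mean noisy outcome over $c(i)\setminus\mathcal N(i,r)$, and zero if this set is empty. Set all other $g_S$ to zero. The error is zero when $e_i\le r$. Its mean square is $O(l_n^{-1/2})$ when $e_i>r+\sqrt{l_n}$. The remaining units form a vanishing fraction and have bounded mean squared error. ∎

## D Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* The estimator is linear in the outcomes, so we may take $L=1$. First fix $m$ and $b$. The difference
$$\Gamma=\sqrt n(\hat\tau_{\rm str}-\tau)-n^{-1/2}\sum_S(F-P_mF)_S\chi_S$$
equals
$$n^{-1/2}\sum_{S\in\mathcal S_m}\{(P_mF)_S-\mathbb E_D\hat G_S\}\chi_S-n^{-1/2}\sum_{S\in\mathcal S_m}(\hat G_S-\mathbb E_D\hat G_S)\chi_S.\tag{7}$$

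By Lemma 1(iii), $|\mathbb E_D\hat F_S-F_S|\le C_me^{-(\lambda-\kappa)b}$. At most $C_mN_n$ members of $[S]$ are omitted from $\hat G_S$. Therefore
$$|(P_mF)_S-\mathbb E_D\hat G_S|\le C_me^{-(\lambda-\kappa)b}+C_m\min\{1,N_n/|[S]|\}.$$
Since $\sum_{S\in\mathcal S_m}1/|[S]|=J_{n,m}$, the first term of (7) has norm at most $C_me^{-(\lambda-\kappa)b}+C_m(J_{n,m}N_n/n)^{1/2}$.

For the second term, Lemma 1(ii) and boundedness give $\|\hat F_S-\mathbb E_l\hat F_S\|\le C_{m,b}e^{-\lambda\ell(l,k_S)/2}$. So $\|\hat G_S-\mathbb E_l\hat G_S\|\le C_{m,b}\,y_{Sl}/|[S]|$, where
$$y_{Sl}=\sum_{S'\in[S]:\ \ell(k_S,k_{S'})>r_n}e^{-\lambda\ell(l,k_{S'})/2}.$$
By (4),
$$y_{Sl}\le C_m,\qquad\sum_ly_{Sl}\le C|[S]|,\qquad y_{Sk_S}\le C_me^{-(\lambda/2-\kappa)r_n}=o(n^{-1/2}).$$
The first two bounds give $\operatorname{Var}_D\hat G_S\le I(\hat G_S)\le C_{m,b}/|[S]|$. By Lemma 3, the second term of (7) has norm at most $C_{m,b}(J_{n,m}/n)^{1/2}+o(1)$.

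Choose $b=b(m)\ge m$ with $C_me^{-(\lambda-\kappa)b}\le1/m$. We have shown that
$$\limsup_n\sup_{Y\in\mathcal P_n(1)}\|\Gamma\|\le1/m .$$
For fixed $m$, the $d_{\rm BL}$ distance between $n^{-1/2}\sum_S(F-P_mF)_S\chi_S$ and $N(0,|F-P_mF|_n^2)$ tends to zero uniformly. Indeed, restricting the sum to $\mathcal S_{m'}$ with $m'\ge m$ costs at most $\delta_{m'}$ in $L^2$, and Lemma 2 applies to the restricted sum. The sum also has mean zero and bounded variance. Letting $m=m_n\to\infty$ slowly proves (i).

The $P_m$ are orthogonal projections with increasing ranges. So $s_n\le|F|_n$, and for every $m'\le m_n$,
$$s_n\le|F-P_{m'}x|_n\le|F-x|_n+|x-P_{m'}x|_n.\tag{8}$$
Together with (1) and the boundedness of $s_n$, this proves (ii). ∎

*Finite lists of auxiliary variables.* The proof of Lemma 1 applies to the coefficients $x$ of each function $\sum_iA_{iq}(D)$. They are therefore bounded by $C_m$ on $\mathcal S_m$, so dyadic rounding preserves Assumption 5.

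For $m'\le m$, consider the array equal to the rounded $x$ on $\mathcal S_{m'}$ and to zero elsewhere. It lies in the range of $P_m$, so $|x-P_mx|_n\le\delta_{m'}+C_{m'}2^{-m}$. Letting $m\to\infty$ and then $m'\to\infty$ shows that $x$ is resolved. The same holds for bounded linear combinations.

*Proof of Corollary 1.* The strata are nested, and there are at most $C_m$ of them per cell. So Assumption 5 holds.

*Lower bound.* By (5) and independence, $|\mu_S(r)-\mathbb EF_S|\le C_me^{-(\lambda-\kappa)r/2}$ for $S\in\mathcal S_m$. Hence
$$0\le\bar\sigma_n^2-\sigma_n^2(r)\le\delta_m^2+C_me^{-(\lambda-\kappa)r}.$$
Apply Theorem 1(a), and let $r\to\infty$ and then $m\to\infty$. This gives $\liminf_n\{\mathcal R_n(\hat\tau)-\bar\sigma_n^2\}\ge0$ for every asymptotically unbiased estimator.

*Upper bound.* Let $x_S=\mathbb EF_S$, so that $\mathbb E|F-x|_n^2=\bar\sigma_n^2$. By Theorem 4(i) and (8), it suffices to show that $x$ is resolved.

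Fix $m'$ and take $m\ge m'$. Call $S\in\mathcal S_{m'}$ *typical* if $\mathcal N(k_S,m)$ lies in one cell and all its units satisfy $\|z_i-\bar z_i\|\le2^{-m}$. By Assumption 6(ii) and bounded degrees, all but $o(n)$ sets are typical. Two typical sets $S,S'$ in one level-$m$ stratum are related by a rooted isomorphism of their $m$-neighborhoods that changes each $(X_j,p_j,z_j)$ by at most $C2^{-m}$.

By Lemma 1(iii), restricting the sum $x_S=\sum_i\mathbb E(w_if_i\chi_S)$ to $\mathcal N(k_S,b)$ costs at most $C_{m'}e^{-(\lambda-\kappa)b}$. Given $\epsilon>0$, take $s$ from Assumption 6(i), and let $m$ be large. Use the isomorphism to couple the variables on $\mathcal N(k_S,b+s+m')$ with those on its image. The latent variables can be made equal. The assignments can be made equal except with probability $C_{m',b,s}2^{-m}$. Since $\chi_S$ is Lipschitz in the assignment probabilities, Assumption 6(i) gives
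$$|x_S-x_{S'}|\le C_{m'}e^{-(\lambda-\kappa)b}+C_{m',b}\,\epsilon+C_{m',b,s}2^{-m}.$$
Choose $b$, then $\epsilon$, then $m$. It follows that the oscillation of $x$ over the typical sets of a stratum is at most some $\epsilon_{m',m}$, which does not depend on $n$ and tends to zero as $m\to\infty$.

On each stratum inside $\mathcal S_{m'}$, approximate $x$ by its value at one typical set, or by zero if there is none. Approximate it by zero outside $\mathcal S_{m'}$. This array lies in the range of $P_m$, so
$$\limsup_n|x-P_mx|_n\le\delta_{m'}+C_{m'}\epsilon_{m',m}.$$
Letting $m\to\infty$ and then $m'\to\infty$ shows that $x$ is resolved. ∎
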